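# Saturation rates of max-product and max-min fuzzy systems on random samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-input fuzzy systems with one rule for each of $k$ independent, uniform, noiseless samples, all rules being translates of one pair of symmetric convex fuzzy sets. We replace the usual center average by max aggregation with centroid defuzzification. For functions with Lipschitz derivative, a max-product system has almost sure uniform error $O(k^{-10/7}(\log k)^{2/7})$, and a max-min system has error $O(k^{-6/5}(\log k)^{2/5})$. These bounds hold on compact interior subintervals, and on the whole interval if the derivative vanishes at its ends.

Both orders are exact, logarithms included. Take any $C^2$ function that attains its minimum at the left endpoint and has positive second derivative there. For this function, no shapes and no t-norm chosen independently of the sample improve the first order, and no such shapes improve the second under min inference.

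## 1. Introduction

A simple way to turn data $(x_i,f(x_i))$ into a fuzzy system is to write one rule for each observation, using translates of a single fuzzy set as if parts. Long [1] studied this construction for random inputs and the center-average defuzzifier. For uniform inputs and smoothness $0<\alpha\le2$ he obtained the almost sure uniform rate $(\log k/k)^{\alpha/(2\alpha+2)}$. He remarked that such systems are saturated with a power of $\log k/k$, but proved no lower bound.

For Lipschitz functions, a compactly supported kernel whose width is comparable to the largest gap between the inputs already gives the error $O(\log k/k)$. We ask whether the same rules, still with one common shape, can use more smoothness than this.

They can, if they are combined by a maximum, as in the systems of Mamdani [2] and Larsen [3]. A sum counts rules, so a chance surplus of samples on one side of $x$ pulls the output to that side. A maximum reacts only to gaps in the sample, and near a smooth maximum a gap costs only its square. For twice differentiable functions, under the assumptions in the abstract, we show that the best exponent of $1/k$ is $6/5$ for min inference and $10/7$ over all t-norms. The product attains $10/7$. For comparison, our proof also shows that the center average cannot have an exponent above $1$.

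Sum aggregation was advocated by Kosko [4]. The choice of shapes is studied in [5], and approximation rates are surveyed in [6]. Bede and Peterson [7] proved approximation and smoothness properties of max-product systems with centroid defuzzification. Normalized sums with random centers are analyzed in [8], and related morphological operations are used for scattered data in [9]. We know of no earlier exact rate for max-aggregated systems on random samples.

The common shape is an essential restriction. Triangular sets fitted to the neighbors of each input give piecewise linear interpolation, which has second order accuracy (see [10]). The optimal rate for unrestricted methods is $(\log k/k)^\alpha$ [11].

Our lower bound borrows two ideas. One is the second moment method for a perturbation hidden at a random place [12]. The other is the isolation of a maximizer by a random linear term [13, 14].

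Section 2 defines the systems and proves a concentration lemma. Section 3 gives an estimate for arbitrary inputs. Section 4 contains the upper and lower bounds for random inputs. Examples are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries

Let $U=[0,1]$ and $\|g\|_V=\sup_V|g|$. The data are nodes $x_1,\dots,x_k\in U$ and values $y_i=f(x_i)$. Outside Section 3, the nodes are the first $k$ terms of a sequence of independent uniform variables. The system of [1], with the scale absorbed in the kernel $\chi\ge0$, is
$$F_k(x)=\frac{\sum_i\chi(x-x_i)y_i}{\sum_i\chi(x-x_i)}.\tag{1}$$

**Definition 1.** A *patch* is a function $\Phi:\mathbb R^2\to[0,1]$ that is even in each variable, is nonincreasing in $|u|$ and in $|v|$, and satisfies $\int(1+|v|)\Phi(0,v)\,dv<\infty$. Its *max system* is
$$F_k(x)=\frac{\int y\,\mu_x(y)\,dy}{\int\mu_x(y)\,dy},\qquad \mu_x(y)=\max_{i\le k}\Phi(x-x_i,y-y_i).\tag{2}$$
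If the denominator in (1) or (2) vanishes, the error at $x$ is taken to be infinite.

The rules "IF $x$ is $A(\cdot-x_i)$ THEN $y$ is $B(\cdot-y_i)$", with symmetric convex fuzzy sets $A,B$ and a t-norm $*$, give $\Phi(u,v)=A(u)*B(v)$. Our upper bounds use the patches
$$\Phi^{\rm prod}_\sigma(u,v)=e^{-u^4/\sigma^3}e^{-v^2/2},\qquad \Phi^{\min}_\sigma(u,v)=\min\{(1-|u|/\sigma)_+,\,1_{[-1,1]}(v)\}.$$

**Definition 2.** Let $1<\alpha\le2$ and $V\subset U$. The pair $(f,V)$ is *$\alpha$-admissible* if $f\in C^1(U)$ and, for some $L$, we have $|f'|\le L$,
$$|f'(x)-f'(y)|\le L|x-y|^{\alpha-1}\ \text{ on }U,\qquad |f'(x)|\le L\,\mathrm{dist}(x,\{0,1\})^{\alpha-1}\ \text{ on }V.$$

If $f'$ is Hölder of order $\alpha-1$, then $V$ may be any compact subset of $(0,1)$. If also $f'(0)=f'(1)=0$, then $V$ may be $U$. The latter case includes the class $\mathrm{Lip}^*(C(U),\alpha)$ of [1], whose functions are extended by zero outside $U$ (see [15, Ch. 2]).

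We use the following facts from [16] about a Poisson process $\xi$ with intensity measure $\nu$. They are the Mecke formula, which we also iterate, and the Poincaré inequality:
$$\mathbb E\sum_{u\in\xi}h(u,\xi\setminus\{u\})=\int\mathbb E\,h(u,\xi)\,\nu(du),\qquad \operatorname{Var}Y\le\int\mathbb E\big(Y(\xi\cup\{u\})-Y(\xi)\big)^2\nu(du).$$
A Poisson process of rate $k$ on $U$, conditioned to have $k$ points, has the law of our sample. This conditioning multiplies probabilities by at most $O(\sqrt k)$.

The *gap* of $z$ is the component of $\mathbb R\setminus\xi$ that contains $z$. Its length is denoted by $G(z)$.

**Lemma 1.** *Let $\xi$ be Poisson of rate $k$ on $\mathbb R$. Let $m\in\{1,2\}$, $\gamma=3\log k/k$ and $k\sigma\ge(\log k)^7$. Suppose that $\Psi(z,\xi)$ depends on $\xi$ only through the gap of $z$, vanishes if $G(z)>\gamma$ or $|z|>1$, and satisfies*
$$\Psi(-z,-\xi)=-\Psi(z,\xi),\qquad|\Psi(z,\xi)|\le G(z)^m(1+|z|/\sigma)^{-2}.$$
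*Then, for large $k$, with probability at least $1-k^{-10}$,*
$$\Big|\int\Psi\,dz\Big|\le Ck^{-m}\sqrt{\sigma\log k/k},$$
*where $C$ is absolute.*

**Proof.** By symmetry the integral has mean zero. Let $Y_j$ be its part over $[j\gamma,(j+1)\gamma]$, and let $c_j$ be the maximum of $(1+|z|/\sigma)^{-2}$ on that interval. Then $|Y_j|\le\gamma^{m+1}$.

The variable $Y_j$ depends only on $\xi\cap[(j-1)\gamma,(j+2)\gamma]$. Adding a point $u$ there changes it by at most $2c_jG(u)^{m+1}$. The Poincaré inequality gives $\operatorname{Var}Y_j\le C\gamma c_j^2k^{-2m-1}$, and hence $\sum_j\operatorname{Var}Y_j\le C\sigma k^{-2m-1}$.

The $Y_j$ with $j$ in one residue class modulo $3$ are independent. Bernstein's inequality, applied to each class, bounds the deviation by
$$C\big(\sqrt{\sigma k^{-2m-1}\log k}+\gamma^{m+1}\log k\big)$$
with the stated probability. The first term dominates. ∎

## 3. Approximation property

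The first estimate needs no randomness.

**Theorem 2.** *Let $(f,V)$ be $\alpha$-admissible, and suppose that every closed subinterval of $U$ of length $\gamma$ contains a node. There are $C,\sigma_0>0$, depending only on $L$, such that for $\gamma\le\sigma\le\sigma_0$ the max system of $\Phi^{\rm prod}_\sigma$ satisfies*
$$\|F_k-f\|_V\le C(\sigma^\alpha+\gamma^2/\sigma).$$

The choice $\sigma=\gamma^{2/(\alpha+1)}$ gives the error $O(\gamma^{2\alpha/(\alpha+1)})$. For a random sample from any density bounded away from zero, one can almost surely take $\gamma=O(\log k/k)$. The resulting rate is the fourth power of the rate in [1].

**Proof.** Fix $x\in V$ and put
$$s=f'(x),\quad d=\mathrm{dist}(x,\{0,1\}),\quad u_i=x_i-x,\quad v_i=y_i-f(x),\quad \psi(u)=u^4/\sigma^3.$$
Then $F_k(x)-f(x)=M/N$, where $M=\int v\,\mu_x(f(x)+v)\,dv$ and $N=\int\mu_x$.

We have $\mu_x(f(x)+v)=e^{-v^2/2+H(v)}$, and we compare $H$ with its linearization $H_0$:
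$$H(v)=\max_i\big(vv_i-v_i^2/2-\psi(u_i)\big),\qquad H_0(v)=\max_i\big(svu_i-\psi(u_i)\big).$$
Comparison with a node having $|u_i|\le\sigma$ shows that both maxima are attained where $|u_i|\le C\sigma(1+|v|)^{1/3}$. Since $|v_i|\le L|u_i|$ and $|v_i-su_i|\le L|u_i|^\alpha$, it follows that
$$|H|\le C\sigma(1+v^2),\qquad|H-H_0|\le C\sigma^\alpha(1+v^2).$$
Using $|e^H-1-H|\le H^2e^{|H|}$, we obtain for small $\sigma$
$$N\ge1,\qquad M=\int ve^{-v^2/2}H_0(v)\,dv+O(\sigma^\alpha).$$

Define $z=z(v)$ by $\psi'(z)=sv$, so that $|z|\le C\sigma|v|^{1/3}$. Then
$$H_0(v)=\big(svz-\psi(z)\big)-D,\qquad D=\min_i\big(\psi(u_i)-\psi(z)-\psi'(z)(u_i-z)\big)\ge0.$$
The first bracket is even in $v$ and contributes nothing to $M$. We estimate $D$ in three ranges.

* If $|z|\le\gamma$, then $D\le C\gamma^4/\sigma^3$.
* If $|z|>\gamma$ and $|z|\ge d-\gamma$, then $|s|\le C|z|^{\alpha-1}$. A node with $|u_i|\le\gamma$ gives $D\le2|svz|+\gamma^4/\sigma^3\le C\sigma^\alpha(1+v^2)+\gamma^4/\sigma^3$.
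* If $\gamma<|z|<d-\gamma$, consider the gap of $z$ in $\{u_i\}$. By convexity $D$ is determined by its two ends, and $D\le Cz^2G(z)^2/\sigma^3$.

In the last range we change variables, using $|dv|=3|v/z|\,|dz|$. This gives
$$M=-\int_{\gamma<|z|<d-\gamma}\Psi\,dz+O(\sigma^\alpha+\gamma^4/\sigma^3),\qquad\Psi=\frac{3v|v|e^{-v^2/2}D}{|z|}.\tag{3}$$
If $s=0$, the integral is absent. Since $|z|/\sigma\le C|v|^{1/3}$,
$$|\Psi|\le C\sigma^{-2}G(z)^2\,\frac{|z|}{\sigma}\,v^2e^{-v^2/2}\le C\sigma^{-2}G(z)^2(1+|z|/\sigma)^{-2}.\tag{4}$$
Now use $G(z)\le\gamma\le\sigma$. ∎

## 4. The uniform approximation rates of fuzzy systems

For random nodes, the two halves of the integral in (3) nearly cancel. We first use this to improve the rate, and then show that nothing more can be gained.

**Theorem 3.** *Let $(f,V)$ be $\alpha$-admissible. Almost surely:*

1. *the max systems of $\Phi^{\rm prod}_\sigma$ with $\sigma=(\log k/k^5)^{1/(2\alpha+3)}$ satisfy*
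$$\|F_k-f\|_V=O\big((\log k/k^5)^{\alpha/(2\alpha+3)}\big);$$
2. *the max systems of $\Phi^{\min}_\sigma$ with $\sigma=(\log k/k^3)^{1/(2\alpha+1)}$ satisfy*
$$\|F_k-f\|_V=O\big((\log k/k^3)^{\alpha/(2\alpha+1)}\big).$$

**Proof.** Let $\gamma=3\log k/k$. Some spacing exceeds $\gamma$ with probability at most $(k+1)k^{-3}$. So, almost surely, the hypothesis on the nodes in Theorem 2 holds for large $k$. In both parts $k\sigma$ is at least a fixed positive power of $k$.

1. Fix $x\in V$. Multiply $\Psi$ in (3) by the indicator of $\{G(z)\le\gamma,\ \gamma<|z|<d-\gamma\}$. The product depends only on the nodes in $U$, and it changes sign when $z$ and all $u_i$ are reflected.

By (4), Lemma 1 with $m=2$, and conditioning, its integral is at most
$$C\sigma^{-2}k^{-2}\sqrt{\sigma\log k/k}=C\sigma^\alpha$$
outside an event of probability $O(k^{-9})$. Also $\gamma^4/\sigma^3=o(\sigma^\alpha)$.

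By the Borel–Cantelli lemma, the error is almost surely $O(\sigma^\alpha)$ on a $k^{-5}$-net of $V$ with $O(k^5)$ points. The function $\log\mu_x(y)$ is $4\sigma^{-3}$-Lipschitz in $x$. Hence $F_k$ changes by $O(k^{-5}\sigma^{-3})=O(\sigma^\alpha)$ between a point of $V$ and the nearest point of the net.

2. Keep the notation of Theorem 2, and let $0<z<\sigma$. In the variable $v$, the level set $\{\mu_x>1-z/\sigma\}$ is either empty or equal to $[\min v_i-1,\max v_i+1]$, where the extrema are taken over $|u_i|<z$. It is nonempty for $z>\gamma$.

When nonempty, it has length $2+O(\sigma)$. Its first moment is $s(u^++u^-)+O(z^\alpha)$, where $u^\pm$ are the extreme $u_i$ in $(-z,z)$. Thus $N\ge1$.

If $d\le2\sigma$, then $|s|\le C\sigma^{\alpha-1}$, and so $M=O(\sigma^\alpha)$. Otherwise
$$M=-\frac s\sigma\int_{\gamma<|z|<\sigma}\operatorname{sgn}(z)D(z)\,dz+O(\sigma^\alpha+\gamma^2/\sigma),$$
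where $D(z)\le G(z)$ is now the distance from $z$ to the next $u_i$ in the direction of $0$.

Lemma 1 with $m=1$ bounds the first term by $C\sigma^{-1}k^{-1}\sqrt{\sigma\log k/k}=C\sigma^\alpha$. Also $\gamma^2/\sigma=o(\sigma^\alpha)$. Finally, $\mu_x(y)$ is $\sigma^{-1}$-Lipschitz in $x$ and has bounded support in $y$, so the net argument applies again. ∎

In the next theorem the shapes may depend arbitrarily on $k$ and $f$, but not on the sample.

**Theorem 4.** *Let $f\in C^2(U)$ attain its minimum at $0$, with $f''(0)>0$. There are a compact interval $J\subset(0,1)$ and constants $c,\beta,k_0>0$, depending only on $f$, such that*
$$\mathbb P\big(\|F_k-f\|_J\ge c\,\varepsilon_k\big)\ge\beta\qquad(k\ge k_0)$$
*in each of the following cases.*

*(i) $F_k$ is the max system of any patch, and $\varepsilon_k=(\log k/k^5)^{2/7}$.*

*(ii) $F_k$ is the max system of a patch $\min\{A(u),B(v)\}$, and $\varepsilon_k=(\log k/k^3)^{2/5}$.*

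*(iii) $F_k$ is the system (1) with $\chi$ bounded, even and nonincreasing on $[0,\infty)$, every level set of $f$ has measure zero, and $\varepsilon_k=1/k$.*

*For every sequence of such systems, $\limsup_k\|F_k-f\|_J/\varepsilon_k\ge c$ almost surely.*

We construct two samples that are nearly mirror images about a random point $x$. Each of them resembles the true sample. On every membership level their errors have a positive sum, either because $f$ is convex or because a few nodes were deleted from one sample.

**Normalization.** Shifting and rescaling the output, we assume $f(0)=0$ and $|f'|\le1$. Choose $0<\ell\le1/2$ and $b>0$ with $f''\ge2b$ on $[0,\ell]$. Put $J=[a,2a]$, where the small number $a\le\ell/10$ is fixed in Lemma 6. For $x\in J$ we have $s=s(x):=f'(x)\in[s_0,1]$, where $s_0=f'(a)>0$. From now on, constants depend only on $f$, and $k$ is large.

In (iii) the $y_i$ are almost surely distinct. So (1) coincides with the max system of $\chi(u)1_{[-\tau,\tau]}(v)/\chi(0)$ with probability tending to $1$ as $\tau\to0$. It therefore suffices to treat these patches with $\tau<1/k$.

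Write $\delta=1/k$ and $\varepsilon=\varepsilon_k$. In (i) and (ii), put $\sigma=\sqrt\varepsilon$ and $q_0=\frac14\sqrt{\log k/(k\sigma)}$. In (iii), put $\sigma=\delta$ and $q_0=\frac14$. Define
$$q(u)=q_0\min(1,\sigma/u)\ \text{ for }u>\delta,\qquad q(u)=0\ \text{ otherwise}.$$
Then $q\le1/4$, $\varepsilon\le\delta$, and $uq(u)\ge\varepsilon/4$ for $u>\delta$. Moreover,
$$q_0\delta^2/\sigma=\varepsilon/4\ \text{ in (i)},\qquad q_0\delta=\varepsilon/4\ \text{ in (ii)}.\tag{5}$$

**The two samples.** Let $x$ be uniform on $J$, and let $\xi$ be an independent Poisson process of rate $k$ on $\{|u|>\delta\}$. Mark each $u\in\xi$ independently with probability $q(u)$. The marked points $S$ and the unmarked points $\xi^-$ form independent Poisson processes. Put
$$\omega=\{\delta\}\cup\xi,\qquad\omega^-=\{-\delta\}\cup\xi^-.$$
The sample $X_1$ consists of $(x+\omega)\cap[0,\ell]$, completed to $k$ nodes by independent uniform points of $(\ell,1]$. The sample $X_2$ is obtained in the same way from $x-\omega^-$. If there are already more than $k$ nodes, we add none. Both samples contain $x+\delta$ and no other node within $\delta$ of $x$.

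**Lemma 5.** *For each $\eta>0$ there is $\beta>0$ with the following property for large $k$. If a set $\mathcal G$ of $k$-point samples has probability at least $1-2\beta$ for the true sample, then $\mathbb P(X_j\notin\mathcal G)\le\eta$ for $j=1,2$.*

**Proof.** Let $\mathbb P_0$ be the Poisson law of rate $k$ on $[0,\ell]$. Put $p=1_{[-\delta,\delta]}$ for $j=1$, and $p=1_{[-\delta,\delta]}+q$ for $j=2$. Given $x$, the nodes of $X_j\cap[0,\ell]$ other than $x+\delta$ have the $\mathbb P_0$-density
$$\Lambda_x(\pi)=e^{k\int_0^\ell p(x-y)\,dy}\prod_{y\in\pi}\big(1-p(x-y)\big).$$
These densities satisfy
$$\mathbb E_0\Lambda_x\Lambda_{x'}=\exp\Big(k\int_0^\ell p(x-y)p(x'-y)\,dy\Big).$$

Since $k\int p^2\le2+\frac18\log k$, this expectation is at most $e^2k^{1/8}$. Suppose $|x-x'|\ge2D$, where $D=\sigma\log^2k$. By the Cauchy–Schwarz inequality, the exponent is then at most
$$2\Big(k\int p^2\Big)^{1/2}\Big(k\int_D^\infty q^2\Big)^{1/2}\le C.$$

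By the Mecke formula, $X_j\cap[0,\ell]$ has density
$$\Lambda(\pi)=(ak)^{-1}\sum_{y\in\pi\cap(J+\delta)}\Lambda_{y-\delta}(\pi\setminus\{y\}).$$
Adding a point never increases $\Lambda_x$. Applying the Mecke formula to $\Lambda^2$ therefore gives
$$\mathbb E_0\Lambda^2\le\frac1{a^2k}\int_J\mathbb E_0\Lambda_x^2\,dx+\frac1{a^2}\iint_{J^2}\mathbb E_0\Lambda_x\Lambda_{x'}\,dx\,dx'\le C+Ck^{1/8}D\le C.$$

A completed $\mathbb P_0$-sample and the true sample have the same law given the number $n\le k$ of nodes in $[0,\ell]$. For $|n-k\ell|\le t\sqrt k$, Stirling's formula bounds the ratio of the Poisson and binomial probabilities of $n$ by a constant $C(t)$. The other values of $n$ have Poisson probability at most $t^{-2}$.

The Cauchy–Schwarz inequality now gives $\mathbb P(X_j\notin\mathcal G)\le C(2C(t)\beta+t^{-2})^{1/2}$. Choose first $t$ and then $\beta$. ∎

Call a $k$-point sample *regular* if every interval $I\subset U$ of length at least $k^{-3/4}$ contains at least $k|I|/20$ nodes with mutual distances at least $\delta$. The true sample is regular with probability tending to $1$. To see this, divide $U$ into cells of length $\delta$, apply Chernoff's bound to the occupancy of alternate cells under the Poisson law, and condition.

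**Membership levels.** For $0<\lambda<1$, the set $\{v:\Phi(u,v)>\lambda\}$ is, up to its endpoints, an interval $(-r_\lambda(u),r_\lambda(u))$. The *profile* $r=r_\lambda$ is even and nonincreasing in $|u|$. In (ii) it takes at most one nonzero value, and in (iii) it is smaller than $\delta$.

For a finite set $P$ of offsets from $x$ and a function $g$, put
$$\Omega(g,P)=\bigcup_{u\in P}\big(g(u)-r(u),\,g(u)+r(u)\big),\qquad M(g,P)=\int_{\Omega(g,P)}v\,dv.$$
We take $g(u)=f(x+u)-f(x)$ and $g_0(u)=su$. Let $M_j^\lambda=M(g,X_j-x)$ and $N_j^\lambda=|\Omega(g,X_j-x)|$. The system built on $X_j$ satisfies
$$F_k(x)-f(x)=\int_0^1M^\lambda_j\,d\lambda\Big/\int_0^1N^\lambda_j\,d\lambda.\tag{6}$$

Define
$$w(r)=r(\delta)+\int_\delta^1\min(1,kr(u))\,du,\qquad\rho=\sup\big(\{\delta\}\cup\{u\in[\delta,1]:r(u)\ge\delta\}\big).$$
The intervals with $|u|\le\rho$ cover length at most $2(\rho+r(\delta))\le4w$ if $r(\delta)\ge\delta$, and at most $2r(\delta)$ otherwise. The remaining nodes have intensity at most $2k$ and radii smaller than $\delta$. Hence
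$$\mathbb EN_j^\lambda\le Cw(r_\lambda).\tag{7}$$

Let $W=[-x,x]$.

**Lemma 6.** *If $a$ is small enough and $X_j$ is regular, then $M(g,X_j-x)\ge M(g,(X_j-x)\cap W)$ for every profile.*

**Proof.** Let $\Omega_0$ be the union of the intervals with offsets in $W$. Put $\theta=f(4a)$ and $r_0=r(\ell-x)$.

If an interval has center at least $g(\delta)$, its negative part is contained in the interval of $\delta$. So only nodes in $(\ell,1]$ can add negative points to $\Omega_0$. Their radii are at most $r_0$ and their centers are at least $-f(x)$. The added negative set therefore lies in $(-f(x)-r_0,\ g(\delta)-r(\delta)]$, and its length is at most $\min(\theta,2kr_0)$.

If this set is empty, we are done. Otherwise $r(\delta)\le r_0+\theta$, so $\Omega_0$ lies below $r_0+2\theta$. The loss in the moment is at most
$$(\theta+r_0)\min(\theta,2kr_0).$$

Put $\theta_1=f(\ell/2)$ and $s_1=f'(\ell/2)$. Regularity provides at least $k\ell/40$ nodes in $[\ell/2,\ell]$ whose centers are $s_1\delta$-separated and whose radii are at least $r_0$. From each of their intervals take the piece of length $\min(r_0,s_1\delta)$ that ends at $g(u)+r_0$.

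These pieces are disjoint. If $\theta,\delta\le\theta_1/4$, they lie above $r_0+\theta_1/2$, and hence outside $\Omega_0$. The gain is at least
$$(r_0+\theta_1/2)\,\frac{\ell}{40}\min(kr_0,s_1).$$
The gain is at least the loss if $\theta\le\ell s_1/40$ and $\theta+\delta\le\theta_1\ell/160$; consider $r_0\ge s_1\delta$ and $r_0<s_1\delta$ separately. All these conditions hold for small $a$ and large $k$. ∎

A positive offset $u\in P$ is a *record* if $su+r(u)\ge su'+r(u')$ for all $u'\in P$ with $0<u'<u$.

**Lemma 7.** *Let $P\subset W$ be finite, with $\delta\in P$ and $|u|\ge\delta$ on $P$. Then $M(g,P)\ge M(g_0,P)$. More precisely, let $u_1<\dots<u_n$ be records, let $0\le l_i\le r(u_i)$, and let $l_i\le s(u_{i+1}-u_i)$ for $i<n$. Then*
$$M(g,P)-M(g_0,P)\ge b\sum_il_iu_i^2.$$

**Proof.** On $W$, the function $e=g-g_0$ satisfies $e(u)\ge bu^2$ and increases with $|u|$ on each side of $0$. For $0\le t\le1$, the function $g_t=g_0+te$ is strictly increasing.

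Let $[p^-,p^+]$ be a component of the closure of $\Omega(g_t,P)$. Let $u^-$ and $u^+$ be offsets whose intervals reach its two ends, with $u^+$ as large as possible. Their centers lie on opposite sides of the midpoint, so $u^-\le u^+$. Except for finitely many $t$,
$$\frac d{dt}M(g_t,P)=\sum_{\rm components}\big(p^+e(u^+)-p^-e(u^-)\big).$$

If $p^-\ge0$, then $0<u^-\le u^+$, and the term is at least $(p^+-p^-)e(u^+)$. If $p^+\le0$, then $u^-\le u^+<0$, and the term is nonnegative. Otherwise the term is at least $p^+e(u^+)$. In every case it is at least $e(u^+)$ times the length of the positive part of the component.

Records remain records when $g_0$ is replaced by $g_t$. The interval of a negative offset ends below the right end of the interval of $\delta$. So the component containing the interval of $u_i$ has $u^+\ge u_i$.

The intervals $(g_t(u_i),g_t(u_i)+l_i)$ are disjoint and positive. The derivative is therefore at least $\sum l_ie(u_i)$. Integrate over $t$. ∎

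Write $\omega_W=\omega\cap W$ and $\omega_W^-=\omega^-\cap W$. Since $g_0$ is odd, Lemmas 6 and 7 give, when both samples are regular,
$$M_1^\lambda+M_2^\lambda\ge K_1+K_2,\tag{8}$$
where
$$K_1=M(g,\omega_W)-M(g_0,\omega_W)\ge0,\qquad K_2=M(g_0,\omega_W)-M(g_0,\omega^-_W).$$

Put $\Omega^+=\Omega(g_0,\omega_W)$ and $\Omega^-=\Omega(g_0,\omega_W^-)$. The interval of $\delta$ contains the positive part of the interval of $-\delta$. The interval of $-\delta$ contains the negative part of the interval of every positive offset. Thus $\Omega^-\subset\Omega^+$ on $(0,\infty)$, and the reverse inclusion holds on $(-\infty,0)$. It follows that
$$K_2=\int_{\Omega^+\triangle\Omega^-}|v|\,dv.\tag{9}$$

**Lemma 8.** *There are $\eta,c_0>0$ with the following property. Let $\mathcal G$ be a set of regular samples, let $\Gamma_j=\{X_j\in\mathcal G\}$, and suppose $\mathbb P(\Gamma_j^c)\le\eta$ for $j=1,2$. Then, for every profile,*
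$$\mathbb E\big[(K_1+K_2)1_{\Gamma_1\cap\Gamma_2}\big]\ge c_0\,\varepsilon\,w(r).$$

**Proof.** Put $w=w(r)$, $Q=\rho+r(\delta)$ and $u_0=4Q/s_0$. All intervals in this proof are centered at $g_0(u)$. Note that $\Gamma_1$ does not depend on the marks, and $\Gamma_2$ is independent of $S$.

*Case 1: $u_0\le a/2$ and $k\int_{u_0}^1r\ge w/2$.*

By monotonicity, $aw/4\le k\int_{u_0}^ar\le w$. Call $u\in\xi\cap(u_0,a)$ *isolated* if no other point of $\xi$ is within $2\delta/s_0$ of it. Its interval then meets no other interval. Indeed, offsets with $|u'|\le\rho$ reach at most $Q$, and all other radii are smaller than $\delta$.

If such a point is marked, it contributes $2su\,r(u)\ge c\varepsilon r(u)/q(u)$ to (9). So $K_2\ge c\varepsilon Z$, where
$$Z=\sum_{u\in S\cap(u_0,a)}\frac{r(u)}{q(u)}\,1\{u\text{ is isolated}\}.$$
The Mecke formula gives $\mathbb EZ\ge e^{-4/s_0}aw/4$.

Dropping the isolation condition and using the independence of $S$ and $\Gamma_2$, we get $\mathbb E[Z1_{\Gamma_2^c}]\le\eta w$. Averaging over the marks and using the Cauchy–Schwarz inequality, we get
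$$\mathbb E[Z1_{\Gamma_1^c}]\le\mathbb E\Big[1_{\Gamma_1^c}\sum_{u\in\xi\cap(u_0,a)}r(u)\Big]\le\sqrt{2\eta}\,w.$$
The assertion follows for small $\eta$.

Outside Case 1, the definition of $w$ gives $w\le C\big(r(\delta)+Q\min(1,kr(\delta))\big)$. This leaves two cases.

*Case 2: $r(\delta)<\delta$ and $w\le Cr(\delta)$.*

With probability at least $e^{-8/s_0}$, the process $\xi$ has no point in $[-4\delta/s_0,4\delta/s_0]$. On this event, the top piece of length $s_0r(\delta)$ of the interval of $\delta$ lies in $\Omega^+\setminus\Omega^-$, and it lies above $s_0\delta$. Hence $K_2\ge s_0^2\delta r(\delta)\ge c\varepsilon w$. The assertion again follows for small $\eta$.

*Case 3: $r(\delta)\ge\delta$ and $w\le CQ$.* This occurs only in (i) and (ii).

*Step 1: the leading offset.* Put
$$I_x=(\delta,\min(\rho,x)),\qquad P_x=\{\delta\}\cup(\xi\cap I_x),\qquad\phi_x(u)=s(x)u+r(u).$$
Order the offsets by $\phi_x$, breaking ties in favor of the larger offset, and denote this order by $\succ$. Let $T=T(x)$ and $T'$ be the highest and second highest points of $P_x$. Put $R=\phi_x(T)$, and call $R-\phi_x(T')$ the *margin*. The margin is infinite if $P_x=\{\delta\}$. The offset $T$ is a record of $\omega_W$, and $r(T)\ge\delta$.

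We have $R\ge\max(r(\delta),s_0\max P_x)$. If $\rho/\delta$ exceeds a large constant, then $\xi$ meets $(a\rho/2,a\rho)\subset I_x$ with probability at least $9/10$. Otherwise $Q\le Cr(\delta)$. So, for some $c_1>0$,
$$\mathbb P(R<c_1Q)\le1/10.\tag{10}$$

Let $\nu(u)=k\,|\{u'\in I_x:u'\succ u\}|$. For $t>0$,
$$k\int_{I_x}e^{-t\nu(u)}\,du\le1/t.\tag{11}$$
Indeed, by the Mecke formula, $t$ times the left side is the probability that a Poisson process of rate $tk$ has a highest point in $I_x$.

Let $\kappa=1/30$. By the iterated Mecke formula, the probability that $T,T'\in\xi$ and $|T-T'|<\kappa\delta$ is at most $2\kappa\,k\int_{I_x}e^{-\nu(u)}du\le2\kappa$. The probability that $\xi$ meets $(\delta,\delta+\kappa\delta)$ is at most $\kappa$. Hence
$$\mathbb P(|T-T'|<\kappa\delta)\le1/10.\tag{12}$$

*Step 2: the margin is rarely small.* Fix $\xi$, a number $\Delta>0$, and an interval $I$ of length at least $\kappa\delta$. We claim that
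$$\big|\{x\in J:\ T\in I,\ |T-T'|\ge\kappa\delta,\ \text{margin}\le\Delta\}\big|\le\frac{12|I|\Delta}{b(\kappa\delta)^2}.\tag{13}$$

As $x$ increases, $P_x$ gains only points larger than those it already has, and $s(x)$ increases at rate at least $2b$. Therefore $T(x)$ is nondecreasing.

Put $t=2\Delta/(b\kappa\delta)$, and let $x$ belong to the set in (13). Suppose $T'\ge T+\kappa\delta$ and $x+t\in J$. In passing from $x$ to $x+t$, the offset $T'$ gains at least $2\Delta$ on every offset $u\le T+\kappa\delta/2$. Hence $T(x+t)>T(x)+\kappa\delta/2$. Similarly, if $T'\le T-\kappa\delta$ and $x-t\in J$, then $T(x-t)<T(x)-\kappa\delta/2$.

Divide $I$ into at most $3|I|/(\kappa\delta)$ cells of length at most $\kappa\delta/2$. The preimage of each cell under $T$ is an interval. We have shown that $x$ is within $t$ of an end of one of these intervals. This proves (13).

*Step 3: either the bias or the margin is large.* First suppose that we are in (ii) and $\rho>2\sigma$. Then all points of $P_x$ are records. Put $\rho'=\min(\rho,a)$. On $\Gamma_1$ there are $n\ge k\rho'/40$ offsets in $(\rho'/2,\rho')$ that are $\delta$-separated. Lemma 7, with $l_i=s_0\delta$ for $i<n$ and $l_n=r(\delta)$, gives $K_1\ge c\sigma^2Q$. This proves the lemma in that situation.

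In the other situations, we regard $T=\delta$ as marked and read $q(T)$ as $1$ when $T=\delta$. We claim that there is an event $E$, determined by $x$ and $\xi\cap(\delta,\rho)$, with $\mathbb P(E)\ge1/2$, on which $R\ge c_1Q$ and one of the following holds:

(a) $r(T)T^2\ge c\varepsilon Q$;

(b) the margin is at least some $\Delta\le s_0\delta$ with $q(T)\Delta\ge c\varepsilon$.

We discard the events in (10) and (12). In (ii) with $\rho\le2\sigma$, the profile is constant on $P_x$. The margin is then at least $\Delta=s_0\kappa\delta$, and $q(T)\ge q_0/2$. So (b) holds by (5).

In (i), put $\tau=\sigma^2/Q$, and let $\kappa'\le s_0$ be a small constant. There are three possibilities.

* **$T\le\sigma$.** Apply (13) with $I=[0,\sigma]$ and $\Delta=\kappa'\delta^2/\sigma$. Outside an event of probability $C\kappa'$, (b) holds by (5).

* **$T>\sigma$ and $r(T)\le\tau$.** Here $\tau\ge\delta$. So $\rho\le\sigma^2/\delta<a$, and $P_x$ does not depend on $x$. If $T(x)<T(x')$ are two values of this kind, the maximality of $T(x)$ gives $s_0(T(x')-T(x))\le r(T(x))\le\tau$. All such values therefore lie in an interval $I$ of length $\tau/s_0$.

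  Apply (13) with $\Delta=\kappa'\delta^2/\tau$. Since $T\le Q$, we have $q(T)\Delta\ge q_0(\sigma/Q)\Delta=\kappa'\varepsilon/4$. Again (b) holds outside an event of probability $C\kappa'$.

* **$T>\sigma$ and $r(T)>\tau$.** Then $r(T)T^2\ge\sigma^2\max(r(T),T^2/Q)$. Since $T+r(T)\ge R\ge c_1Q$, (a) holds.

For small $\kappa'$, the discarded events have total probability at most $1/2$. This proves the claim.

*Step 4: conclusion.* Under (a), Lemma 7 gives $K_1\ge c\varepsilon Q$.

Under (b), the piece $(R-\Delta,R)$ lies in the interval of $T$ and above $R/2$. It misses the intervals of the other points of $P_x$. It also misses the intervals of negative offsets, which end at or below $r(\delta)-s\delta\le R-2s\delta$. The interval of an offset $u>\rho$ can meet it only if $|su-R|<2\delta$.

Let $E'$ be the part of $E$ on which $\xi$ has no such offset. The points beyond $\rho$ are independent of $x$ and $\xi\cap(\delta,\rho)$, so $\mathbb P(E')\ge\frac12e^{-4/s_0}$. If $E'$ and (b) hold and $T$ is marked, then (9) gives $K_2\ge R\Delta/2\ge c\varepsilon Q/q(T)$.

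Define $Z=0$ off $E'$. On $E'$, put $Z=1$ if (a) holds, and $Z=1\{T\text{ is marked}\}/q(T)$ otherwise. Then $K_1+K_2\ge c\varepsilon QZ$. Averaging over the marks gives $\mathbb EZ=\mathbb P(E')$ and $\mathbb E[Z1_{\Gamma_1^c}]\le\eta$.

To treat $\Gamma_2$, let $O$ be the set of $u\in I_x$ that are higher than every point of $\xi^-\cap I_x$. Then $Z\le1+\sum_{u\in S\cap O}1/q(u)$. Given $x$, $\xi^-$ and the completing points, this bound has mean $1+k|O|$. Since $\xi^-$ has rate at least $k/2$ on $I_x$, (11) gives
$$\mathbb E(k|O|)^2\le2\,\mathbb E\,k\int_{I_x}\nu(u)e^{-\nu(u)/2}\,du\le C.$$
Thus $\mathbb E[Z1_{\Gamma_2^c}]\le C\sqrt\eta$. For small $\eta$ we obtain $\mathbb E[Z1_{\Gamma_1\cap\Gamma_2}]\ge c$, and the lemma follows from $w\le CQ$. ∎

**Proof of Theorem 4.** Take $\eta<1/4$ from Lemma 8 and the corresponding $\beta$ from Lemma 5. Suppose that $\mathbb P(\|F_k-f\|_J\ge c\varepsilon)<\beta$. Let $\mathcal G$ be the set of regular samples with $\|F_k-f\|_J<c\varepsilon$. For large $k$ it has probability at least $1-2\beta$, so Lemma 8 applies.

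Put $\bar w=\int_0^1w(r_\lambda)\,d\lambda$. It is finite, because $w(r)\le(1+k)r(\delta)$ and $\Phi(\delta,\cdot)$ is integrable. It is positive by (7), because the denominators in (6) are positive on $\Gamma_1\cap\Gamma_2$.

Integrating Lemma 8 over $\lambda$, and using (8), (6) and (7), we find
$$c_0\varepsilon\bar w\le\mathbb E\Big[1_{\Gamma_1\cap\Gamma_2}\int_0^1(M_1^\lambda+M_2^\lambda)\,d\lambda\Big]\le c\varepsilon\,\mathbb E\int_0^1(N_1^\lambda+N_2^\lambda)\,d\lambda\le2Cc\,\varepsilon\bar w.$$
This is impossible if $c<c_0/(2C)$, which proves the probability bound.

For a sequence of systems, Fatou's lemma shows that $\limsup_k\|F_k-f\|_J/\varepsilon_k\ge c$ has probability at least $\beta$. This event is invariant under finite permutations of $x_1,x_2,\dots$. By the Hewitt–Savage zero-one law, it has probability $1$. ∎

**Corollary 9.** *Let $f$ be as in Theorem 4, and suppose that $f'(0)=f'(1)=0$. The best almost sure order of $\|F_k-f\|_U$, over all sequences of patches chosen independently of the sample, is $k^{-10/7}(\log k)^{2/7}$. Over patches with min inference, it is $k^{-6/5}(\log k)^{2/5}$.*

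**Proof.** Combine Theorem 3, for $\alpha=2$ and $V=U$, with Theorem 4. ∎

## 5. Examples

**Example 1.** The function $f(x)=x^2(1-x)^2$ belongs to the class $\mathrm{Lip}^*(C(U),2)$ of [1], where the rate $(\log k/k)^{1/3}$ is given for it. It satisfies all the hypotheses of Theorem 4 and Corollary 9. The almost sure orders of the error on $U$ are as follows.

| System | Attained | Cannot be improved beyond |
|---|---|---|
| center average | $k^{-1}\log k$ | $k^{-1}$ |
| max-min, centroid | $k^{-6/5}(\log k)^{2/5}$ | $k^{-6/5}(\log k)^{2/5}$ |
| max with any t-norm, centroid | $k^{-10/7}(\log k)^{2/7}$, by the product | $k^{-10/7}(\log k)^{2/7}$ |

The last column covers the triangular, Gaussian, parabolic, Laplace, spline and trapezoidal sets of [1], with all widths.

**Example 2.** For $f(x)=e^x$, the same table holds on every compact subinterval of $(0,1)$ that contains $J$. So the barriers are not caused by a lack of smoothness, by critical points, or by measuring the error at the boundary.

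## 6. Conclusion

With one rule per uniform random sample and a common symmetric convex shape, max aggregation improves on the center average by a power of $k$. For twice differentiable functions, under the boundary assumptions stated above, the exact exponents are $6/5$ for min inference and $10/7$ for the best t-norm.

The lower bounds hold with a fixed positive probability for each large $k$, and almost surely in the limit superior. They concern $\alpha=2$ and shapes chosen independently of the sample. We have not shown that Theorem 3 is sharp for $1<\alpha<2$. Shapes fitted to the data, and systems with several inputs, also remain open.
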